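\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{cond}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\od}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
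\newcommand{\Vol}{\mathrm{Vol}}

\title{Convergence rates for the moment-SoS hierarchy\\ from smooth certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlosser, Tacchi-B\'enard and Lazarev proved polynomial convergence rates for
the moment-sum-of-squares hierarchies of optimal control, exit location, and
volume computation with and without Stokes constraints. We give a short proof of
all four rates that invokes no Positivstellensatz. A partition of unity yields an
explicit certificate of positivity made of squares of smooth functions, and
truncating their Chebyshev series turns it into a polynomial certificate. The
resulting rate is $\cO(\ell^{-\theta/L})$ for every $\theta<1$, where $\ell$ is
the level of the hierarchy and $L$ the \L{}ojasiewicz exponent. This is stronger
than each of the four original bounds, and no hypothesis on the Gibbs phenomenon
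is needed.

\begin{center}{\bf Keywords}\end{center}
Sums of squares; generalized moment problem; Chebyshev series; optimal control;
exit location; volume of semialgebraic sets.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
Many problems in control, probability and geometry can be written as linear
programs (LPs) whose unknown is a function subject to pointwise inequalities.
Level $\ell$ of the moment-sum-of-squares (moment-SoS) hierarchy takes the unknown
to be a polynomial and asks that each inequality have a certificate of Putinar's
type \cite{Put} of degree at most $2\ell$. Doubly logarithmic rates for optimal
control \cite{KHJ} and for volume computation \cite{KH} were deduced from the
degree bound of Nie and Schweighofer \cite{NS}. Schlosser, Tacchi-B\'enard and
Lazarev \cite{STL} obtained polynomial rates. They approximate an optimal function
by a polynomial, using a Jackson inequality or a one-sided approximation theorem.
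They then make this polynomial strictly feasible and apply the effective
Positivstellensatz of Baldi and Mourrain \cite{BM}, which carries most of the
difficulty.

Effective Positivstellens\"atze have since been improved \cite{HVZ}, and the
optimal dependence on the positivity margin is now known \cite{ZG,TB}. The optimal
bounds are stated for polynomials of fixed degree, whereas here the degree grows
with $\ell$. Substituting a newer degree bound into the scheme of \cite{STL} would
in any case leave the proof resting on that bound. Related rates for generalized
moment problems appear in \cite{GM}, and for exit location from a ball in
\cite{ST}.

\paragraph{Contribution.}
We exchange the order of the two main steps: positivity is certified first, and
polynomial approximation comes last. Among smooth functions one can take square
roots and partitions of unity, so the certificate is a one-line identity, namely
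\eqref{eq:cert} below. A single truncation then makes both the unknown and its
certificate polynomial. This proves the four rate theorems of \cite{STL} in the
following stronger form, where $n$ is the dimension and $s>0$, $\theta\in(0,1)$ are
arbitrary.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Problem & Error in \cite{STL} & Error here & \\
\hline
Optimal control & $\cO(\ell^{-1/(6nL)})$ & $\cO(\ell^{-\theta/L})$ & Theorem~\ref{thm:ocp}\\
Exit location & $\cO(\ell^{-1/((2.5+s)nL)})$ & $\cO(\ell^{-\theta/L})$ & Theorem~\ref{thm:exit}\\
Volume & $\cO(\ell^{-1/(6nL)})$ & $\cO(\ell^{-\theta/L})$ & Theorem~\ref{thm:vol}\\
Volume with Stokes constraints & $\cO(\ell^{-1/((2.5+s)nL)})$ & $\cO(\ell^{-\theta/L})$ & Theorem~\ref{thm:stokes}\\
\hline
\end{tabular}
\end{center}

\noindent
The choice $\theta=1/2$ already implies all the bounds of \cite{STL} in the table.
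Their volume bound assumes a finite one-sided Gibbs phenomenon, and ours does not.
Every fact about sums of squares that we use is proved below, and no lemma of
\cite{STL} is invoked.

Several ideas are borrowed. Bach and Rudi \cite{BR} truncate a smooth
sum-of-squares decomposition to analyze the minimization of a trigonometric
polynomial; such decompositions are glued by partitions of unity in \cite{RMB}.
Zhao and Gan \cite[Section~3]{ZG} truncate analytic Putinar certificates of a
polynomial and absorb the error in the quadratic module. These are the closest
antecedents of our method. Lemma~\ref{lem:absorb} is due to Gribling, de Klerk and
Vera \cite[Section~2.2]{GKV}. Multipliers concentrated where a constraint is
violated are used in \cite{NS,BM}, and the inward-pointing perturbation comes from
\cite{STL}. What we add is an explicit certificate whose derivatives are controlled
at a scale tied to $\ell$, and its truncation together with the unknown of the LP.

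\paragraph{Outline.}
Section~\ref{sec:prelim} sets up the hierarchy and Section~\ref{sec:method}
contains the method. The four rates are deduced in Sections~\ref{sec:dyn}
and~\ref{sec:vol}. Section~\ref{sec:limits}, which they do not depend on, discusses
the scope of the argument and gives a superpolynomial rate under Stokes
constraints.

\section{Preliminaries: the moment-SoS hierarchy}\label{sec:prelim}

\subsection{Basic notations}

Let $\bK=[-1,1]^n$, let $\lambda$ be Lebesgue measure, and put
$\|u\|_k=\max_{|\gamma|\le k}\max_{\bK}|\partial^\gamma u|$. The class
$C^{q,1}(\R^m)$ consists of the $C^q$ functions whose derivatives of order $q$ are
locally Lipschitz. For a tuple $\vh=(h_1,\dots,h_r)$ of polynomials on $\R^n$, set
$h_0=1$ and
\[
\bS(\vh)=\{x\in\R^n : h_j(x)\ge0\ \ \forall j\},\qquad
\bS_\delta(\vh)=\{x\in\bK : h_j(x)\ge-\delta\ \ \forall j\}.
\]
The truncated quadratic module $\cQ_\ell(\vh)$ is the set of finite sums of terms
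$p^2h_j$ of degree at most $2\ell$, where $p$ is a polynomial and $0\le j\le r$.

\begin{asm}[Archimedean property]\label{asm:arch}
Every tuple $\vh$ considered has $\bS(\vh)\neq\varnothing$, and
$1-x_i^2\in\cQ_{\ell_0}(\vh)$ for some $\ell_0$ and all $i$. In particular
$\bS(\vh)\subset\bK$.
\end{asm}

The membership follows from the standing hypothesis of \cite{STL} that $1-|x|^2$
lies in the quadratic module. It also holds for the description
$\vh_\bK=(1-x_1^2,\dots,1-x_n^2)$ of the cube.

A \emph{\L{}ojasiewicz exponent} of $\vh$ is a number $L\ge1$ such that
$\dist(x,\bS(\vh))^L\le c\max\{0,-h_1(x),\dots,-h_r(x)\}$ on $\bK$ for some $c>0$.
One always exists \cite[Corollary~2.6.7]{BCR}. The requirement $L\ge1$ is automatic
if $\bS(\vh)\ne\bK$, because the right side is Lipschitz and vanishes on
$\bS(\vh)$. We only use the consequence
\begin{equation}\label{eq:loja}
\dist(x,\bS(\vh))\le(c\delta)^{1/L}\qquad\text{for }x\in\bS_\delta(\vh).
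\end{equation}
When several tuples occur, $L$ denotes the largest of their exponents.

\subsection{The hierarchy}

The unknown $w$ is a function, possibly vector-valued, of the first $m\le n$
coordinates. The cost $J$ is a linear form with $|J(w)|\le C\|w\|_0$. For
$i=1,\dots,N$ we are given a tuple $\vh^i$, a polynomial $g_i$, and a scalar-valued
linear differential operator $\cA_i$ of order at most $q$ whose coefficients are
polynomials on $\R^n$. Level $\ell$ of the hierarchy is
\begin{equation}\label{eq:sos}
\kappa_\ell=\inf\big\{J(w) : w\text{ polynomial},\ \
\cA_iw-g_i\in\cQ_\ell(\vh^i)\ \text{ for }i=1,\dots,N\big\}.
\end{equation}
We call $\cA_iw-g_i$ the $i$-th \emph{slack} of $w$.

\begin{rem}[On the degree of $w$]
The feasible polynomials constructed below have degree at most $\ell/3$, so our
bounds survive the restriction $\deg w\le\ell$ made in \cite{STL} for the volume.
The other cap used there, $d_\ell$, is chosen so that no feasible slack is lost. It
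does not change a finite value $\kappa_\ell$, since two feasible polynomials with
equal slacks and different costs would make \eqref{eq:sos} unbounded.
\end{rem}

\section{Method: certify first, approximate last}\label{sec:method}

For the rest of the paper, fix $\theta\in(0,1)$ and put
\[
\delta=\ell^{-\theta}.
\]
Functions may depend on $\ell$, constants may not, and $\ell$ is always large
enough. We write $\cO(\ell^{-\infty})$ for a quantity that is $\cO(\ell^{-k})$ for
every $k$.

\begin{dfn}[Tame functions and certificates]
A function $u\in C^\infty(\R^n)$ is \emph{tame} if there is a constant $a$ such
that $\|u\|_k=\cO(\delta^{-a-k})$ for each $k\ge0$. A \emph{tame certificate} over
$\vh$ is a function that equals, on $\bK$, the sum of a fixed number of terms
$s^2h_j$ with $s$ tame and $0\le j\le r$.
\end{dfn}

Sums and products of tame functions are tame, by the Leibniz rule. Each derivative
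of a tame function costs a factor $\ell^\theta$, while it gains a factor $\ell$ in
approximation by polynomials of degree proportional to $\ell$. Since $\theta<1$,
any fixed power of $\ell$ lost in an estimate is harmless.

\subsection{Polynomial approximation}

Let $T_j(\cos t)=\cos(jt)$ be the Chebyshev polynomials, and let
$T_\alpha(x)=\prod_iT_{\alpha_i}(x_i)$ for $\alpha\in\N^n$. For smooth $u$, the
Fourier cosine series of $u(\cos t_1,\dots,\cos t_n)$ gives
$u=\sum_\alpha c_\alpha T_\alpha$ on $\bK$, with
\begin{equation}\label{eq:coef}
|c_\alpha|\le2^n\|u\|_0,\qquad
|c_\alpha|\le C_k\,|\alpha|^{-k}\|u\|_k\quad(\alpha\ne0,\ k\in\N).
\end{equation}
The first bound is read off the integral formula for $c_\alpha$. The second follows
by integrating by parts $k$ times in a variable $t_i$ with $\alpha_i\ge|\alpha|/n$.

\begin{lem}[Truncation]\label{lem:trunc}
If $u$ is tame, then $\tilde u=\sum_{|\alpha|\le\ell/3}c_\alpha T_\alpha$ satisfies
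$\|u-\tilde u\|_q=\cO(\ell^{-\infty})$. It involves only the variables on which $u$
depends.
\end{lem}

\begin{proof}
Markov's inequality gives $\|T_\alpha\|_q\le|\alpha|^{2q}$ for $\alpha\neq0$. Hence,
for every $k>n+2q$,
\[
\|u-\tilde u\|_q\le C_k\|u\|_k\sum_{|\alpha|>\ell/3}|\alpha|^{2q-k}
=\cO\big(\ell^{\,n+2q+\theta a-(1-\theta)k}\big),
\]
and the exponent tends to $-\infty$ with $k$. If $u$ does not depend on $x_i$, then
$c_\alpha=0$ whenever $\alpha_i\ne0$.
\end{proof}

\begin{lem}[Absorbing small errors \cite{GKV}]\label{lem:absorb}
If $p$ is a polynomial of degree at most $d$ and $\varepsilon\ge(2d+2)^n\|p\|_0$,
then $\varepsilon+p\in\cQ_{d+\ell_0}(\vh)$.
\end{lem}

\begin{proof}
For $j\ge1$ we have $1-T_j(t)^2=(1-t^2)(T_j'(t)/j)^2$. By
Assumption~\ref{asm:arch}, the telescoping identity
\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+
\sum_{i=1}^n\big(1-T_{\alpha_i}(x_i)^2\big)\prod_{k<i}T_{\alpha_k}(x_k)^2
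\]
therefore shows that $1\pm T_\alpha\in\cQ_{d+\ell_0}(\vh)$ for $|\alpha|\le d$.
Write $p=\sum_{|\alpha|\le d}c_\alpha T_\alpha$. There are at most $(d+1)^n$ terms,
so $\sum|c_\alpha|\le\varepsilon$ by \eqref{eq:coef}. Thus
\[
\varepsilon+p=\Big(\varepsilon-\sum_\alpha|c_\alpha|\Big)
+\sum_\alpha|c_\alpha|\big(1+\operatorname{sign}(c_\alpha)T_\alpha\big)
\in\cQ_{d+\ell_0}(\vh).\qedhere
\]
\end{proof}

\begin{prop}[From tame to polynomial certificates]\label{prop:round}
Let $w$ be tame and let $b\ge1$ be fixed. Suppose that, for each $i$,
\[
\cA_iw-g_i=\delta^b+\sigma_i+\cO(\ell^{-\infty})\quad\text{uniformly on }\bK,
\]
where $\sigma_i$ is a tame certificate over $\vh^i$. Then
$\kappa_\ell\le J(w)+\cO(\ell^{-\infty})$.
\end{prop}

Before Section~\ref{sec:limits} we only need $b=1$, with no error term in the
hypothesis.

\begin{proof}
Replace each term $s^2h^i_j$ of $\sigma_i$ by $\tilde s^2h^i_j$. The result
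$\hat\sigma_i$ lies in $\cQ_\ell(\vh^i)$, and the polynomial
\[
p_i=\cA_i\tilde w-g_i-\delta^b-\hat\sigma_i
\]
has degree at most $2\ell/3+\cO(1)\le\ell-\ell_0$. By Lemma~\ref{lem:trunc}, both
$\cA_i(w-\tilde w)$ and $s^2-\tilde s^2=(s-\tilde s)(s+\tilde s)$ are
$\cO(\ell^{-\infty})$ on $\bK$, as $\|s\|_0$ grows at most polynomially. So
$\|p_i\|_0=\cO(\ell^{-\infty})$, and Lemma~\ref{lem:absorb} gives
$\delta^b+p_i\in\cQ_\ell(\vh^i)$. Hence $\tilde w$ is feasible for \eqref{eq:sos},
and its cost is $J(w)+\cO(\ell^{-\infty})$.
\end{proof}

\subsection{An explicit smooth certificate}

We certify functions $f\in C^\infty(\R^n)$ that satisfy the bounds of a Lipschitz
function mollified at scale $\delta$:
\begin{equation}\label{eq:lip}
\|f\|_k=\cO(\delta^{1-k})\qquad\text{for each }k\ge1.
\end{equation}
Every smooth function independent of $\ell$ satisfies \eqref{eq:lip}.

\begin{lem}[Smooth certificate]\label{lem:cert}\leavevmode
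\begin{enumerate}
\item[(a)] There is a tame $\chi_0$ with values in $[0,1]$, vanishing on
$\bK\setminus\bS_\delta(\vh)$, such that $\chi_0^2-1$ is a tame certificate over
$\vh$.
\item[(b)] If $f$ satisfies \eqref{eq:lip} and $f\ge\delta$ on $\bS_\delta(\vh)$,
then $f$ is a tame certificate over $\vh$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ satisfy \eqref{eq:lip}, and let $\Phi\in C^\infty(\R)$ be a fixed function
whose derivatives of each positive order are bounded. Then $\Phi(u/\delta)$ is
tame. Indeed, it is $\cO(\delta^{-1})$ on $\bK$, and each derivative of order
$k\ge1$ is a sum of terms
\[
\Phi^{(p)}(u/\delta)\prod_{i=1}^p\frac{\partial^{\gamma_i}u}{\delta}
=\cO(\delta^{-k}),\qquad|\gamma_i|\ge1,\quad\sum_i|\gamma_i|=k.
\]
Choose smooth $\Phi_\pm$ with $\Phi_\pm(t)=0$ for $t\le0$ and
$\Phi_\pm(t)=t^{\pm1/2}$ for $t\ge1/2$. Squaring
$\delta^{\pm1/2}\chi\,\Phi_\pm(u/\delta)$ gives the following rule.
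\begin{itemize}
\item[$(*)$] If $\chi$ is tame, $u$ satisfies \eqref{eq:lip}, and $u\ge\delta/2$ on
$\bK\cap\{\chi\ne0\}$, then on $\bK$ both $\chi^2u$ and $\chi^2/u$ (read as $0$
where $\chi=0$) are squares of tame functions.
\end{itemize}

Fix a smooth $\psi:\R\to[0,\pi/2]$ equal to $\pi/2$ on $(-\infty,-1]$ and to $0$ on
$[-1/2,\infty)$. With $\psi_j=\psi(h_j/\delta)$, define the tame functions
\[
\chi_0=\prod_{i=1}^r\cos\psi_i,\qquad
\chi_j=\sin\psi_j\prod_{i=1}^{j-1}\cos\psi_i\quad(1\le j\le r).
\]
Then $\chi_0^2+\dots+\chi_r^2=1$, and $\chi_0=0$ on $\bK\setminus\bS_\delta(\vh)$.
For $j\ge1$ we have $-h_j\ge\delta/2$ wherever $\chi_j\ne0$. So (a) follows from
$(*)$ and
\[
\chi_0^2-1=\sum_{j=1}^r\frac{\chi_j^2}{-h_j}\,h_j .
\]
For (b), take a constant $B\ge\|f\|_0+1$ and write
\begin{equation}\label{eq:cert}
\boxed{\;f=\chi_0^2\,f+\sum_{j=1}^r\chi_j^2\,(f+B)+B\,(\chi_0^2-1).\;}
\end{equation}
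The last term is a tame certificate by (a). The others are squares of tame
functions by $(*)$.
\end{proof}

\subsection{Obtaining the convergence rates}

\begin{thm}[General rate]\label{thm:gen}
Suppose that $w^\star\in C^{q,1}(\R^m)$ and $\phi\in C^\infty(\R^m)$ are independent
of $\ell$ and satisfy
\[
\cA_iw^\star-g_i\ge0\quad\text{and}\quad\cA_i\phi>0\qquad
\text{on }\bS(\vh^i),\quad i=1,\dots,N.
\]
Then $\kappa_\ell\le J(w^\star)+\cO(\ell^{-\theta/L})$.
\end{thm}

\begin{proof}
Let $v=w^\star*\rho_\delta$, where $\rho_\delta=\delta^{-m}\rho(\cdot/\delta)$ and
$\rho$ is a smooth compactly supported probability density. Since the derivatives
of $w^\star$ up to order $q$ are locally Lipschitz,
\[
\|v-w^\star\|_q=\cO(\delta),\qquad\|v\|_{q+k}=\cO(\delta^{1-k})\quad(k\ge1).
\]
For the second bound, let up to $q+1$ derivatives fall on $w^\star$ and the rest on
$\rho_\delta$.

The slack $\cA_iw^\star-g_i$ is Lipschitz on $\bK$, and $\delta\le\delta^{1/L}$. So
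\eqref{eq:loja} gives a constant $C\ge0$ with $\cA_iv-g_i\ge-C\delta^{1/L}$ on
$\bS_\delta(\vh^i)$ for all $i$. Scale $\phi$ so that $\cA_i\phi\ge2$ on
$\bS(\vh^i)$. Then $\cA_i\phi\ge1$ on $\bS_\delta(\vh^i)$, again by
\eqref{eq:loja}. Consider the tame function
\[
w=v+(C+2)\,\delta^{1/L}\phi .
\]
Each $\cA_iw-g_i-\delta$ satisfies \eqref{eq:lip} and is at least $\delta$ on
$\bS_\delta(\vh^i)$. It is a tame certificate by Lemma~\ref{lem:cert}(b).
Proposition~\ref{prop:round} now yields
$\kappa_\ell\le J(w)+\cO(\ell^{-\infty})=J(w^\star)+\cO(\delta^{1/L})$.
\end{proof}

\section{Application: dynamical systems}\label{sec:dyn}

In both problems it remains to name $w^\star$ and $\phi$. We use the classical
extension theorem \cite[Lemma~6.37]{GT}: if $\Omega\subset\R^m$ is a bounded open
set with $C^{q,1}$ boundary, $q\ge1$, then every function in
$C^{q,1}(\overline\Omega)$ extends to a function in $C^{q,1}(\R^m)$.

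\subsection{Optimal control}

Let $\bY\times\bU=\bS(\vh)\subset\R^m\times\R^{n-m}$, let $\vf$ and $g$ be
polynomial, and let $\beta>0$. The value function is
\[
V^\star(y_0)=\inf\Big\{\int_0^\infty e^{-\beta t}g(y,u)\od t \ :\
\dot y=\vf(y,u),\ y(0)=y_0,\ y(t)\in\bY,\ u(t)\in\bU\Big\}.
\]
For a probability measure $\mu_0$ on $\bY$, the hierarchy of \cite{KHJ,STL}
is\footnote{Both signs of $\vf\cdot\nabla V$ are printed in \cite{STL}. We use the
one that makes $V$ a lower bound for $V^\star$.}
\[
\overline V_\ell=\sup\Big\{\int V\od\mu_0 \ :\ V\in\R[y],\ \
g-\beta V+\vf\cdot\nabla V\in\cQ_\ell(\vh)\Big\}.
\]
Of the conditions in \cite[Section~4.2]{STL} we need only the following.

\begin{cond}\label{cond:ocp}
The set $\bY$ is the closure of an open set with $C^{1,1}$ boundary, and
$V^\star\in C^{1,1}(\bY)$.
\end{cond}

\begin{thm}[Rate for optimal control]\label{thm:ocp}
Under Condition~\ref{cond:ocp},
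\[
0\le\int V^\star\od\mu_0-\overline V_\ell=\cO(\ell^{-\theta/L}).
\]
\end{thm}

\begin{proof}
A feasible $V$ satisfies
$\frac{\mathrm d}{\mathrm dt}\big(e^{-\beta t}V(y)\big)\ge-e^{-\beta t}g(y,u)$
along admissible trajectories. Integrating gives $V\le V^\star$ on $\bY$, hence the
first inequality.

Extend $V^\star$ to a function in $C^{1,1}(\R^m)$. From an interior point $y_0$ of
$\bY$, any constant control $u\in\bU$ is admissible for a short time $t$, so
\[
V^\star(y_0)\le\int_0^te^{-\beta s}g(y(s),u)\od s+e^{-\beta t}V^\star(y(t)).
\]
Differentiating at $t=0$ gives $g-\beta V^\star+\vf\cdot\nabla V^\star\ge0$ at
$(y_0,u)$, and by continuity on all of $\bY\times\bU$. Apply Theorem~\ref{thm:gen}
with $\cA_1V=\vf\cdot\nabla V-\beta V$, $g_1=-g$, $J(V)=-\int V\od\mu_0$,
$w^\star=V^\star$ and $\phi=-1$.
\end{proof}

\subsection{Exit location of stochastic processes}

Let $\mathrm dX_t=\vf_0(X_t)\od t+F(X_t)\od B_t$ start at a point $x_0$ of a bounded
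open set $\Omega\subset\R^n$, and let $\tau$ be its exit time from $\Omega$. With
$(a_{ij})=FF^\top$, its generator is
$\cG=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j+\vf_0\cdot\nabla$. The hypotheses
of \cite[Section~4.3]{STL} are as follows.

\begin{cond}\label{cond:exit}
The data $\vf_0,F,g$ are polynomial, and $FF^\top$ is positive definite on
$\overline\Omega=\bS(\vh)$. The boundary $\partial\Omega=\bS(\vh_\partial)$ is
smooth.
\end{cond}

The hierarchy of \cite{HJV,STL} for $\E\,g(X_\tau)$ is\footnote{The operator
$-\mathcal L$ printed in \cite{STL} is $\cG$ with $\vf_0$ replaced by $-\vf_0$. The
sign plays no role in the estimate.}
\[
v_\ell=\sup\big\{v(x_0) : v\in\R[x],\ \ \cG v\in\cQ_\ell(\vh),\ \
g-v\in\cQ_\ell(\vh_\partial)\big\}.
\]

\begin{thm}[Rate for exit location]\label{thm:exit}
Under Condition~\ref{cond:exit},
\[
0\le\E\,g(X_\tau)-v_\ell=\cO(\ell^{-\theta/L}).
\]
\end{thm}

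\begin{proof}
Let $\phi=e^{Rx_1}-e^R-1$ with $R>0$. Then $\phi<0$ on $\bK$, and
$\cG\phi=(\frac12R^2a_{11}+Rf_{0,1})e^{Rx_1}>0$ on $\overline\Omega$ if $R$ is
large. Dynkin's formula
\[
\E\,v(X_{t\wedge\tau})=v(x_0)+\E\int_0^{t\wedge\tau}\cG v(X_s)\od s,
\qquad v\in C^2(\R^n),
\]
applied to $\phi$, shows that $\E\,\tau<\infty$. So the formula also holds for
$t=\infty$, and it gives $v(x_0)\le\E\,g(X_\tau)$ for every feasible $v$.

As $\cG$ is uniformly elliptic on $\overline\Omega$ and all data are smooth, the
Dirichlet problem $\cG w^\star=0$ in $\Omega$, $w^\star=g$ on $\partial\Omega$ has
a solution in $C^\infty(\overline\Omega)$ \cite[Theorems~6.14 and~6.19]{GT}. Extend
it to a function in $C^{2,1}(\R^n)$. Dynkin's formula gives
$w^\star(x_0)=\E\,g(X_\tau)$. Apply Theorem~\ref{thm:gen} with these $w^\star$ and
$\phi$, and with $\cA_1=\cG$, $g_1=0$, $\cA_2v=-v$, $g_2=-g$, $J(v)=-v(x_0)$.
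\end{proof}

\section{Application: volume computation}\label{sec:vol}

In this section $\bX=\bS(\vh)$, and $L$ is a \L{}ojasiewicz exponent of $\vh$
alone.

\subsection{The standard approach}

The standard hierarchy for $\lambda(\bX)$ is
\begin{equation}\label{eq:vol}
\mathrm d_\bX^\ell=\inf\Big\{\int_\bK w\od\lambda \ :\
w\in\cQ_\ell(\vh_\bK),\ \ w-1\in\cQ_\ell(\vh)\Big\}.
\end{equation}

\begin{thm}[Rate for the volume]\label{thm:vol}
We have $0\le\mathrm d_\bX^\ell-\lambda(\bX)=\cO(\ell^{-\theta/L})$.
\end{thm}

\begin{proof}
A feasible $w$ dominates the indicator function of $\bX$ on $\bK$, which gives the
first inequality. Now take $w=\chi_0^2+\delta$, with $\chi_0$ from
Lemma~\ref{lem:cert}(a). Its two slacks are $\delta+\chi_0^2$ and
$\delta+(\chi_0^2-1)$. Proposition~\ref{prop:round} gives
\[
\mathrm d_\bX^\ell\le\int_\bK\chi_0^2\od\lambda+\cO(\delta)
\le\lambda(\bS_\delta(\vh))+\cO(\delta).
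\]
By \eqref{eq:loja}, $\bS_\delta(\vh)\subset\bX+[-t,t]^n$ with $t=(c\delta)^{1/L}$.
It remains to check the standard estimate
$\lambda(\bX+[-t,t]^n)\le\lambda(\bX)+\cO(t)$ for $0<t\le1$.

Thicken in one coordinate direction at a time: $Z_0=\bX$ and
$Z_i=Z_{i-1}+[-t,t]e_i\subset[-2,2]^n$. Projections of semialgebraic sets are
semialgebraic \cite[Theorem~2.2.1]{BCR}, so whether $x\in Z_{i-1}$ is decided by the
signs of finitely many fixed polynomials in $(x,t)$. Each line parallel to $e_i$
therefore meets $Z_{i-1}$ in at most $M$ intervals or points, with $M$ independent
of the line and of $t$. Each of these grows in length by $2t$, so
$\lambda(Z_i)\le\lambda(Z_{i-1})+2Mt\,4^{n-1}$ by Fubini's theorem. Summing over $i$
completes the proof.
\end{proof}

\subsection{Stokes constraints}

\begin{cond}\label{cond:stokes}
The set $\Omega=\{h>0\}$ is defined by one polynomial, and $\nabla h\ne0$ on
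$\partial\Omega$. The tuples $\vh$ and $\vh_\partial$ satisfy
$\overline\Omega\subset\bS(\vh)\subset\{h\ge0\}$ and
$\varnothing\neq\partial\Omega\subset\bS(\vh_\partial)$.
\end{cond}

This covers the setting of \cite[Section~5.2]{STL}, where the tuples describe
$\overline\Omega$ and $\partial\Omega$. The Stokes-augmented hierarchy
\cite{TLH,STL} is
\begin{equation}\label{eq:stokes}
\Vol_\ell=\inf_{w,u\in\R[x]}\int_\bK w\od\lambda\quad\text{s.t.}\quad
\begin{cases}
w\in\cQ_\ell(\vh_\bK),\\
w-\Delta u-1\in\cQ_\ell(\vh),\\
-\nabla u\cdot\nabla h\in\cQ_\ell(\vh_\partial).
\end{cases}
\end{equation}
Theorem~\ref{thm:vol} is already stronger than the rate proved for
\eqref{eq:stokes} in \cite{STL}. That rate therefore follows without solving any
boundary value problem.

\begin{thm}[Rate with Stokes constraints]\label{thm:stokes}
Under Condition~\ref{cond:stokes},
\[
0\le\Vol_\ell-\lambda(\Omega)=\cO(\ell^{-\theta/L}).
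\]
\end{thm}

\begin{proof}
For feasible $(w,u)$, the divergence theorem gives
\[
\int_\bK w\od\lambda\ge\int_\Omega(1+\Delta u)\od\lambda
=\lambda(\Omega)-\int_{\partial\Omega}\frac{\nabla u\cdot\nabla h}{|\nabla h|}\od S
\ge\lambda(\Omega).
\]
If $w$ is feasible for \eqref{eq:vol}, then $(w,0)$ is feasible for
\eqref{eq:stokes}, so $\Vol_\ell\le\mathrm d_\bX^\ell$. Since $\{h=0\}$ is a null
set, $\lambda(\bX)=\lambda(\Omega)$, and Theorem~\ref{thm:vol} applies.
\end{proof}

\section{Limitations and improved rates}\label{sec:limits}

\paragraph{Limitations.}
Our constants depend on $\theta$ and on all the data, including $n$, and we have not
tracked them. We do not claim that the exponent $\theta/L$ is optimal. For the
minimization of a fixed polynomial, the rates of \cite{ZG,TB} are better. Besides
its four polynomial rates, \cite{STL} gives a logarithmic rate for optimal control
without boundary regularity. The proof of Theorem~\ref{thm:ocp} improves it to
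$\cO(\ell^{-\theta/L})$ whenever $\bY$ is the closure of its interior and $V^\star$
has a $C^{1,1}$ extension. We do not treat the remaining cases of that logarithmic
bound.

\paragraph{Improved convergence rates.}
Theorem~\ref{thm:stokes} makes no use of the Stokes variable $u$. For the natural
description of a smooth set, using it gives much more. The smooth optimal pair and
its perturbation below are adapted from \cite{STL}, which builds on \cite{TLH}.

\begin{prop}[Superpolynomial rate with Stokes constraints]
In addition to Condition~\ref{cond:stokes}, suppose that $\nabla h\ne0$ on all of
$\{h=0\}$, and that $h$ and $-h$ are entries of $\vh_\partial$. Then
$\Vol_\ell-\lambda(\Omega)=\cO(\ell^{-\infty})$.
\end{prop}

\begin{proof}
Now $\bS(\vh)=\overline\Omega$ and $\partial\Omega=\{h=0\}$. Choose
$\varphi\in C_c^\infty(\Omega)$ such that $\varphi^2-1$ has mean zero on each of the
finitely many components of $\Omega$. Under this compatibility condition, the
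Neumann problem $\Delta u=\varphi^2-1$ in $\Omega$, $\nabla u\cdot\nabla h=0$ on
$\partial\Omega$ has a solution in $C^\infty(\overline\Omega)$
\cite[Chapter~5, Section~7]{Tay}. Extend $u$ smoothly to $\R^n$. As $0$ is a regular
value of $h$, we have $-\nabla u\cdot\nabla h=zh$ with $z$ smooth.

The function $f=\varphi^2-\Delta u-1$ vanishes with all its derivatives on
$\overline\Omega$. By Taylor's formula and \eqref{eq:loja},
$\|\chi_0^2f\|_0=\cO(\ell^{-\infty})$. So \eqref{eq:cert} shows that $f$ is a tame
certificate over $\vh$ up to an error $\cO(\ell^{-\infty})$.

Fix $b\ge1$ and put $\varepsilon=\delta^b$. Choose constants $A,A'\ge2$ with
$A(|\nabla h|^2+h^2)\ge2$ and $A'+A\Delta h\ge2$ on $\bK$. After subtracting
$\varepsilon$, the three slacks of the pair
$(\varphi^2+A'\varepsilon,\ u-A\varepsilon h)$ are
\[
\varphi^2+\varepsilon(A'-1),\qquad
f+\varepsilon(A'+A\Delta h-1),\qquad
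(z-A\varepsilon h)h+\varepsilon\big(A|\nabla h|^2+Ah^2-1\big).
\]
In each, the last term is $\varepsilon$ times a fixed polynomial that is at least
$1$ on $\bK$, so it is the square of a tame function there. With
$\zeta=z-A\varepsilon h$, the identity $4\zeta h=(\zeta+1)^2h+(\zeta-1)^2(-h)$ shows
that $\zeta h$ is a tame certificate over $\vh_\partial$.
Proposition~\ref{prop:round} gives
$\Vol_\ell\le\int\varphi^2\od\lambda+\cO(\varepsilon)
=\lambda(\Omega)+\cO(\ell^{-\theta b})$, and $b$ is arbitrary.
\end{proof}

\section{Conclusion}

The four polynomial rates of \cite{STL} follow from the identity \eqref{eq:cert},
the decay of Chebyshev coefficients, and the elementary certificate for
$1\pm T_\alpha$. In the passage to polynomials, the dimension contributes only
constants and fixed powers of $\ell$, which are outweighed by the rapid decay of the
truncation error. This is why crude estimates suffice and why $n$ disappears from
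the exponent.

\end{document}
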